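\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\proof}{\noindent{\bf Proof.}\ }
\newcommand{\spg}{{\sc Shortest Path Game}}
\newcommand{\opath}{{\em spe}-path}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\typ}{\operatorname{typ}}

\begin{document}

\title{On Approximating the Shortest Path Game\\ on Graphs of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Shortest Path Game two selfish players extend a common walk by turns until it reaches a destination. Each player pays for the arcs it selects, and cycles of even length are forbidden. Darmann, Pferschy and Schauer asked for the complexity of this game on graphs of bounded treewidth. We study its subgame perfect equilibria with a fixed additive error $\eps$, where each player's total cost is normalized to $[0,1]$. Let $\log^{(j)}$ denote the $j$ times iterated logarithm.

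For directed and undirected graphs with $n$ vertices and fixed treewidth $k$, we compute such an equilibrium with $2^{O(n^{1/\log^{(18k+27)}n})}$ arithmetic operations.

For directed graphs this form of the running time is optimal under the Exponential Time Hypothesis: if $k\ge14$ and $\eps<1/4$, then $18k+27$ cannot be replaced by $\lfloor k/2\rfloor-5$. Under the same assumptions the problem is therefore neither solvable in quasi-polynomial time nor NP-hard. The treewidth determines, up to a constant factor, the number of logarithms in the second exponent.
\end{abstract}

\maketitle

\section{Introduction}

An instance of \spg\ \cite{dps} consists of a directed or undirected graph $G$ with $n$ vertices, positive integer costs on its arcs or edges, and two vertices $s\ne t$. Starting in $s$, players $A$ and $B$ alternately add an arc to a common walk, and $A$ begins. Whoever adds an arc pays for it, and each player minimizes its own total cost. Two rules make the game finite.
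\begin{quote}
{\bf (R1)} After every move it must still be possible to reach $t$.\\
{\bf (R2)} No move may force a closed subwalk of even length.
\end{quote}
Accordingly, a {\em feasible path} is a walk from $s$ which ends on its first arrival at $t$ and on which no player decides twice in the same vertex. A {\em history} is an initial part of a feasible path. A move is permitted if it leads to a history.

Darmann, Pferschy and Schauer \cite{dps} proved that the game is {\sf PSPACE}-complete, and they solved it in polynomial time on acyclic graphs and on cactus graphs. They observed that equilibria of subgraphs cannot be combined even in outerplanar graphs, and they left the case of bounded treewidth open. For optimization problems whose exact partial solutions are too numerous, the usual remedy is to round the costs, which often gives a polynomial time approximation scheme. We ask how far rounding can help two selfish players.

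\subsection{Solution Concept}

Let $c_X(Q)$ be the amount paid by $X\in\{A,B\}$ on a feasible path $Q$, and let
\[
R_X=\max_Q c_X(Q)-\min_Q c_X(Q).
\]
A strategy of $X$ selects a permitted move after each history at which $X$ decides. A pair of strategies is an {\em $\eps$-Nash equilibrium} if no player $X$ can save more than $\eps R_X$ by changing its strategy. This is the usual additive notion for costs normalized to $[0,1]$. The pair is a {\em subgame perfect $\eps$-equilibrium} if the same holds after every history. We call the resulting path an {\em $\eps$-Nash path} or an $\eps$-\opath, respectively.

The \opath\ of \cite{dps}, obtained by exact backward induction, is a $0$-\opath. Every $\eps$-\opath\ is an $\eps$-Nash path. As usual in games which are not zero-sum, the costs of an approximate equilibrium need not be close to those of an exact one.

The treewidth of a directed graph is that of its underlying undirected graph. Logarithms have base $2$. We put $\log^{(0)}n=n$ and $\log^{(j+1)}n=\max\{1,\log(\log^{(j)}n)\}$, and $\exp^{(j)}$ is the $j$-th iterate of $z\mapsto2^z$. The Exponential Time Hypothesis (ETH) \cite{ipz} implies that {\sc 3-Sat} with $\nu$ variables and $\mu$ clauses cannot be decided in time $2^{o(\nu+\mu)}$.

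\subsection{Related literature}

The unweighted game {\sc Geography} is {\sf PSPACE}-complete \cite{sch}. Bodlaender \cite{bod93} solved its vertex version in linear time on graphs of bounded treewidth, using the fact that a subgraph with small boundary can behave in only finitely many ways. H{\o}ivik and V{\aa}gset \cite{hv} proved that the edge version is XNLP-hard when parameterized by pathwidth. They also solved it on simple graphs of bounded tree-partition width by means of recursively defined interface types. The types in Section~\ref{sec:types} adapt these ideas to players with different cost functions.

Rounding within a graph decomposition was developed by Lampis \cite{lam}. Dreier, Ganian and Hamm \cite{dgh} turned it into a meta-theorem which allows weight comparisons under at most one quantifier alternation. In \spg\ the number of alternations is unbounded.

Our reduction uses three known ideas. The choice of a truth assignment and its later inspection follow Schaefer \cite{sch}. Nested encodings of numbers were used for lower bounds by Frick and Grohe \cite{fg}. Enlarging a gap by substituting a graph into its own edges goes back at least to Karger, Motwani and Ramkumar \cite{kmr}.

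An equilibrium problem of intermediate complexity is known for bimatrix games. There an additive $\eps$-Nash equilibrium can be found in quasi-polynomial time \cite{lmm}, and for small constant $\eps$ this is essentially optimal under an exponential time hypothesis for {\sf PPAD} \cite{rub}. We are not aware of earlier results on approximate equilibria of \spg.

\subsection{Our contribution}

For fixed $k\ge14$ and $0<\eps<1/4$ we show that, under ETH, the time needed to compute an $\eps$-\opath\ on directed graphs of treewidth $k$ has the form
\[
2^{\,n^{1/\log^{(\Theta(k))}n}} .
\]

Section~\ref{sec:lower} proves the lower bound with $\lfloor k/2\rfloor-5$ logarithms. It holds even for $\eps$-Nash paths, bipartite graphs and polynomially bounded costs. We first build a graph in which the winner of a quantified formula has a small advantage. Repeated substitution then makes the players simulate a majority vote of slightly biased coins. This enlarges the advantage to a constant fraction of the whole cost range. Without the substitution we obtain {\sf PSPACE}-hardness of the exact \opath\ on directed graphs of treewidth at most $10$.

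Section~\ref{sec:upper} proves the upper bound with $18k+27$ logarithms, for all fixed $k$ and $\eps>0$ and for directed as well as undirected graphs. We round the costs on very few levels of a decomposition and solve the rounded game exactly.

\section{Approximate spe-paths on directed graphs: lower bounds}
\label{sec:lower}

We reduce from the following {\sf PSPACE}-complete problem \cite{sm}, which contains {\sc 3-Sat}.

\medskip\noindent
{\bf Definition} ({\sc Quantified 3-Sat}):
\begin{quote}
GIVEN: A formula $F=\mathsf Q_1x_1\ldots\mathsf Q_\nu x_\nu\,(C_1\wedge\dots\wedge C_\mu)$ with $\mathsf Q_i\in\{\exists,\forall\}$ and three literals per clause.

QUESTION: Is $F$ true?
\end{quote}
Let $\sigma=\nu+\mu$. The {\em winner} $W$ of $F$ is $A$ if $F$ is true and $B$ otherwise. Both of the following theorems hold for directed bipartite graphs with costs in $O(n^2)$.

\begin{theorem}\label{th:lower}
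Fix $k\ge10$ and $0<\eps<1/4$, and assume ETH. On directed graphs of treewidth at most $k$, an $\eps$-Nash path cannot be computed in time $2^{(\log n)^{O(1)}}$. If $k\ge14$, it cannot be computed in time
\[
2^{O\left(n^{1/\log^{(\lfloor k/2\rfloor-5)}n}\right)}.
\]
\end{theorem}

\begin{theorem}\label{th:pspace}
Fix $k\ge10$ and let $\eps=1/\log^{(\lfloor k/2\rfloor-5)}n$. Computing an $\eps$-Nash path on directed graphs of treewidth at most $k$ is {\sf PSPACE}-hard. In particular, this holds for computing the \opath.
\end{theorem}

Throughout this section $h=\lfloor k/2\rfloor-4\ge1$ is fixed and $\sigma$ is large. At first we use a more convenient version of the game. Every vertex has an {\em owner}, who selects the next arc and pays for it. Costs may be zero, and the path must be simple. We return to \spg\ in Section~\ref{sec:back}.

\subsection{The basic graph}

{\bf Encoding of the literals.}
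Put $m_h=2\sigma$ and $m_{i-1}=2\lceil\log m_i\rceil$ for $i=h,\dots,1$. Let
\[
m=m_0,\qquad L=2m+1=\Theta(\log^{(h)}\sigma).
\]
For $i\ge1$ and a number $0\le a<m_i$ with binary digits $a_0,a_1,\dots$ define
\[
S_i(a)=\{\,2j+a_j : 0\le j<\lceil\log m_i\rceil\,\}\subseteq\{0,\dots,m_{i-1}-1\}.
\]
These sets are nonempty, and
\begin{equation}\label{eq:anti}
a\ne a'\quad\Longrightarrow\quad S_i(a)\not\subseteq S_i(a').
\end{equation}
Let $T_0(a)$ be a single node with label $a$. The tree $T_i(a)$ has a root with label $a$ and the subtrees $T_{i-1}(a')$ for $a'\in S_i(a)$. Its root has {\em height} $i$.

Number the literals from $0$ to $2\nu-1$. The {\em left forest} has a {\em clause node} for each clause. Its children are the roots of copies of $T_h(a)$, one for each literal $a$ of the clause. The {\em right forest} has a {\em literal node} for each literal $a$. Its only child is the root of a copy of $T_h(a)$.

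After choosing a truth assignment the players will pick nodes in the following rounds, where $i=1,\dots,h$.
\begin{center}
\begin{tabular}{ccl}
round & picker & nodes of the round\\ \hline
$0$ & $B$ & clause nodes\\
$1$ & $A$ & left nodes of height $h$\\
$2$ & $A$ & right nodes of height $h$\\
$2i+1$ & $B$ & left nodes of height $h-i$\\
$2i+2$ & $A$ & right nodes of height $h-i$
\end{tabular}
\end{center}

{\bf Construction.}
The graph $\Gamma$ has the following vertices:
\begin{itemize}
\item $s$ and $t$, owned by $A$;
\item $v_1,\dots,v_\nu$, where $v_i$ is owned by $A$ if $\mathsf Q_i=\exists$ and by $B$ otherwise;
\item {\em hubs} $u_0,\dots,u_{2h+2}$, where $u_j$ is owned by the picker of round $j$, and two more hubs $u^+,u^-$ owned by $A$;
\item a vertex $y'$ for each node $y$ of a round, owned by the opponent of the picker;
\item a {\em marker} $\hat y$ for each node $y$ with children, owned by the player who picks among these children;
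\item for each left leaf $y$, a marker $\hat y$ owned by $A$ and vertices $y^+,y^-$ owned by $B$.
\end{itemize}
Some arcs are called {\em slots}. Each slot is either an $A$-slot or a $B$-slot. With $v_{\nu+1}:=u_0$ we introduce:
\begin{itemize}
\item the arc $(s,v_1)$, and arcs $(v_i,\hat y)$, $(\hat y,v_{i+1})$ for both literal nodes $y$ of $x_i$;
\item for each node $y$ of round $j$ the arc $(u_j,y')$ and, if $j<2h+2$, the arcs $(y',\hat y)$ and $(\hat y,u_{j+1})$;
\item for each right leaf $y$ with label $\beta$, paths of $m$ slots from $y'$ to $u^+$ and to $u^-$, which contain exactly $\beta$ and $m-\beta$ $A$-slots, respectively;
\item for each left leaf $y$ with label $\alpha$, the arcs $(u^+,y^+)$, $(u^-,y^-)$ and paths of $m+1$ slots from $y^+$ and from $y^-$ to $t$, which contain exactly $m-\alpha$ and $\alpha$ $A$-slots, respectively;
\item a {\em challenge arc} $(y',\hat p)$ for each node $y$ with parent $p$, and challenge arcs $(y^+,\hat y)$, $(y^-,\hat y)$ for each left leaf $y$;
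\item a {\em penalty arc} from each marker to $t$.
\end{itemize}
The inner vertices of the slot paths are new and are owned by $A$. Moving from $v_i$ to the marker of a literal sets this literal to true. Moving from $u_j$ to $y'$ means picking $y$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every simple path from $s$ in $\Gamma$ extends to a simple $s$--$t$ path. A simple $s$--$t$ path has either exactly $L$ slots and no penalty arc, or at most $m$ slots and exactly one penalty arc.
\item[(b)] The winner $W$ has a strategy which never selects a penalty arc and ensures that at most $m$ $W$-slots are traversed.
\item[(c)] $\Gamma$ has size $O(\sigma^2)$ and a tree decomposition of width at most $2h+8$ with $t$ in every bag.
\end{enumerate}
\end{lemma}

\proof
(a) A walk from $s$ without challenge and penalty arcs visits
\[
v_1,\dots,v_\nu,\ u_0,\dots,u_{2h+2}
\]
in this order and never repeats a vertex. It then passes $m$ slots, one of $u^+,u^-$, and $m+1$ further slots, and ends in $t$.

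A challenge arc can be used exactly if its head is an unvisited marker. The only successor of this marker other than $t$ is a vertex of the above list which has already been visited. Hence its owner must take the penalty arc. Finally, no marker can be reached once the second slot path has been entered.

(b) Player $W$ uses a challenge arc whenever it can. Such an arc leads to a marker of the opponent, who has to take the penalty arc. By (a), any penalty arc of the opponent ends the game as required.

We may therefore assume that the opponent takes no penalty arc and permits no challenge. This means that each of its picks after round $0$ is a child of a node with visited marker. In round $2$ this parent is a true literal. In the other rounds it is the node picked last in the same forest. If the opponent is $A$, it also returns from $u^\pm$ to the left leaf picked before. The strategies below obey the same restrictions, so $W$ is never challenged.

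Let $\alpha$ and $\beta$ be the labels of the left and the right leaf that are picked. The number of traversed $A$-slots is
\begin{equation}\label{eq:count}
m+\beta-\alpha\ \text{ via }u^+,\qquad m+\alpha-\beta\ \text{ via }u^-.
\end{equation}

{\sc Case I:} $F$ is true. Player $A$ ensures that the assignment satisfies all clauses. In round $1$ it picks a true literal of the clause chosen by $B$, and in round $2$ the node with the same label. Nodes of equal height and label have children with the same labels. So $A$ can answer each later pick of $B$ by a child with the same label. At the end $\alpha=\beta$. Player $A$ returns to the picked left leaf, and (\ref{eq:count}) equals $m$.

{\sc Case II:} $F$ is false. Player $B$ ensures that some clause is false and picks it. The labels picked in rounds $1$ and $2$ differ, since they denote a false and a true literal. Whenever the current left and right labels differ, (\ref{eq:anti}) gives a child of the left node whose label occurs at no child of the right node. Player $B$ picks this child. Thus $\alpha\ne\beta$, and $B$ chooses between $u^+$ and $u^-$ so that (\ref{eq:count}) is at least $m+1$. At most $m$ of the $2m+1$ slots are then $B$-slots.

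(c) There are $O(\sigma)$ trees, each of size $(\log\sigma)^{O(1)}$, and each leaf contributes $O(m)$ arcs. Delete $t$ and the $2h+5$ hubs. The only cycles left in the underlying undirected graph are the edge-disjoint $4$-cycles between $v_i$ and $v_{i+1}$. The remaining graph thus has treewidth at most $2$. Now add the $2h+6$ deleted vertices to every bag.
\qed

\subsection{Amplification of the gap}

If each player pays one unit for each of its slots, the winner pays at most the fraction
\[
p=\frac mL=\frac12-\frac1{2L}
\]
of $L$. We view $\Gamma$ as a coin which selects the winner as the payer with probability $p$, and we take the majority of $D$ tosses.

Let $D$ be odd. For $d,i\ge0$ with $d+i\le D$ we define a graph $G_{d,i}$ with a source and a sink. Here $d$ counts the remaining tosses, and $i$ counts the earlier tosses which selected $A$.
\begin{itemize}
\item $G_{0,i}$ is a single arc of cost $1$. Its vertices are owned by $A$ if $i>D/2$ and by $B$ otherwise.
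\item For $d\ge1$ take $\Gamma$ with cost $L^d$ on the penalty arcs and cost $0$ elsewhere. Replace each $A$-slot by a copy of $G_{d-1,i+1}$ and each $B$-slot by a copy of $G_{d-1,i}$.
\end{itemize}
A slot $(u,v)$ is replaced by deleting it and adding arcs of cost $0$ from $u$ to the source of the copy and from its sink to $v$.

Let $Y_d$ be binomially distributed with parameters $d$ and $p$, and put $\eta=\Pr(Y_D>D/2)$.

\begin{lemma}\label{lem:amp}
The graph $G_{D,0}$ has treewidth at most $2h+8$. Every simple path from its source to its sink has total cost between $L^D$ and $2L^D$. The winner has a strategy with which it pays at most $\eta L^D$, whatever the opponent does.
\end{lemma}

\proof
We prove the corresponding statements for all $G_{d,i}$ by induction on $d$. They are immediate for $d=0$.

We maintain a tree decomposition with source and sink in a common bag. Suppose that a slot $(u,v)$ is replaced by a copy with source $s'$ and sink $t'$. Join a new bag $\{u,v,s',t'\}$ to a bag of $\Gamma$ containing $u,v$ and to a bag of the copy containing $s',t'$. The width does not increase.

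A simple path enters each copy at most once, at its source, and leaves it at its sink. By Lemma~\ref{lem:basic}(a) it traverses either $L$ copies, or at most $m$ copies and one penalty arc of $\Gamma$. In the first case its cost lies between $L\cdot L^{d-1}$ and $L\cdot2L^{d-1}$. In the second case it lies between $L^d$ and $L^d+2mL^{d-1}\le2L^d$.

Let $W=A$ and $\phi(d,i)=\Pr(i+Y_d>D/2)$. We show that $A$ can limit its cost in $G_{d,i}$ to $L^d\phi(d,i)$. It follows Lemma~\ref{lem:basic}(b) outside the copies and the inductive strategies inside them. The path then traverses some number $a\le m$ of copies of $G_{d-1,i+1}$ and at most $L-a$ copies of $G_{d-1,i}$. Since $\phi$ is nondecreasing in $i$, player $A$ pays at most
\begin{align*}
&L^{d-1}\big(a\,\phi(d-1,i+1)+(L-a)\,\phi(d-1,i)\big)\\
&\qquad\le L^d\big(p\,\phi(d-1,i+1)+(1-p)\,\phi(d-1,i)\big)=L^d\phi(d,i).
\end{align*}
For $W=B$ the same argument applies with $D-d-i$ in place of $i$.
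\qed

\subsection{Proof of the lower bounds}
\label{sec:back}

Subdivide each arc of $G_{D,0}$ whose ends have the same owner by a vertex of the other player. The first half of the arc keeps the cost and the second half gets cost $0$. Let $n$ be the resulting number of vertices, and replace every cost $c$ by $9nc+1$. Call this graph $G$.

The graph $G$ is bipartite, and its treewidth is at most $2h+8\le k$. Since $A$ owns $s$, the decider in \spg\ is always the owner of the current vertex. Every closed walk is even, so the feasible paths are exactly the simple $s$--$t$ paths. We have
\begin{equation}\label{eq:size}
\max\{\sigma,L^D\}\le n\le\sigma^{O(D)}.
\end{equation}
In particular, all costs are positive and in $O(n^2)$.

\medskip\noindent
{\bf Claim.} If $\eta+2\eps\le\frac12-\frac1{4L}$, then on every $\eps$-Nash path of $G$ the winner pays less than its opponent.

\medskip\noindent
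{\bf Proof of claim.}
Let $U=9nL^D$. A feasible path has fewer than $n$ arcs. By Lemma~\ref{lem:amp} its total cost lies between $U$ and $2U+n$, and $W$ can limit its cost to $\eta U+n$. On an $\eps$-Nash path $W$ therefore pays at most
\[
\eta U+n+\eps(2U+n)\ \le\ \frac U2-\frac U{4L}+2n\ <\ \frac U2 .
\]
This is less than half of the total cost.
\qed

\medskip
Under the condition of the claim, any $\eps$-Nash path thus tells us whether $F$ is true.

\medskip\noindent
{\bf Proof of Theorem~\ref{th:lower}.}
Let $\delta=1/4-\eps$, and let $D$ be the least odd integer with $D\ge2L^2\ln(1/\delta)$. Hoeffding's inequality \cite{hoe} states that $\Pr(Y_D\ge(p+\xi)D)\le e^{-2\xi^2D}$ for $\xi>0$. With $\xi=1/(2L)$ we get $\eta\le\delta$. Hence $\eta+2\eps\le1/2-\delta$, and the claim applies for large $\sigma$.

We have $D=O((\log^{(h)}\sigma)^2)$. By (\ref{eq:size}), $G$ is built in time $2^{O((\log\sigma)^3)}$. A quasi-polynomial algorithm for $\eps$-Nash paths would therefore decide $F$ in time quasi-polynomial in $\sigma$, contrary to ETH.

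Now let $k\ge14$, and note that $h-1=\lfloor k/2\rfloor-5$. Both inequalities in (\ref{eq:size}) together give
\[
n^{1/\log^{(h-1)}n}\ \le\ \sigma^{O\left((\log^{(h)}\sigma)^2/\log^{(h-1)}\sigma\right)}=\sigma^{o(1)}.
\]
An algorithm with the second running time would decide $F$ in time $2^{\sigma^{o(1)}}$, again contrary to ETH.
\qed

\medskip\noindent
{\bf Proof of Theorem~\ref{th:pspace}.}
Take $D=1$. Then $G$ is built in polynomial time, and $\eta=\frac12-\frac1{2L}$. For large $\sigma$ we have $\eps\le1/\log^{(h-1)}\sigma\le1/(8L)$, so the claim applies.
\qed

\medskip\noindent
{\bf Remark.}
Theorem~\ref{th:lower} only needs that {\sc Quantified 3-Sat} cannot be decided in time $2^{\sigma^{o(1)}}$. It also holds for equilibria in which each player pays at most $\rho$ times the cost of a best response, for any constant $\rho\ge1$. Indeed, with $\delta=1/(4\rho)$ the winner pays at most $\rho(\eta U+n)<U/2$.

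\section{Approximate spe-paths on graphs of bounded treewidth}
\label{sec:upper}

Let $G$ be a directed or undirected graph of treewidth at most $k$, where $k$ is fixed. Put
\[
b=6k+8,\qquad \lambda=\log^{(3b+3)}n=\log^{(18k+27)}n .
\]
We will compute a subgame perfect $(1/\lambda)$-equilibrium. We may assume that $n$ is large, since graphs of bounded size can be solved exactly by backward induction. For the same reason the result covers every fixed $\eps>0$.

We first pass to the version with owners. Replace each undirected edge by two opposite arcs. The graph $G^*$ has vertices $(v,A)$ and $(v,B)$ for each vertex $v$, owned by $A$ and $B$. An arc $(u,v)$ gives arcs from $(u,A)$ to $(v,B)$ and from $(u,B)$ to $(v,A)$ with the same cost. We write $s$ for $(s,A)$. The two copies of $t$ are merged into a vertex $t$ with an arbitrary owner, and the arcs leaving $t$ are deleted.

Feasible paths now correspond to simple $s$--$t$ paths of $G^*$. For a set $x$ of arcs, $c_X(x)$ is the total cost of those arcs in $x$ whose tail is owned by $X$.

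\subsection{Decomposition into pieces}

Let $E$ be the arc set of $G^*$. The {\em boundary} $\partial P$ of a set $P\subseteq E$ consists of those ends of arcs in $P$ which equal $s$ or $t$ or are incident with an arc outside $P$. Thus $\partial E=\{s,t\}$.

For fixed $k$, a rooted binary tree decomposition of $G$ with width at most $3k+2$ and depth $O(\log n)$ can be computed in polynomial time \cite{bod96,bh}. Replacing each vertex by its copies gives a decomposition of $G^*$ with bags of size at most $6k+6$.

Assign every arc to a bag containing its ends. Each bag receives a bounded number of arcs. After replacing it by a path of boundedly many copies, we can attach these arcs as leaves and keep the tree binary. The resulting depth is at most $\gamma\log n$ for a constant $\gamma=\gamma(k)$. For each node, the boundary of the set of arcs below it lies in one bag together with $\{s,t\}$. So it has at most $b$ vertices.

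We keep only a few levels of this tree. Put
\[
D=\lceil2\gamma\lambda\rceil,\qquad\Delta=\lceil\gamma\log n/D\rceil,
\]
and extend all leaves by paths down to depth $D\Delta$. The {\em pieces} of level $d=0,\dots,D$ are the nonempty sets of arcs below the nodes of depth $d\Delta$. Each level is a partition of $E$. Level $0$ consists of $E$, and level $D$ of single arcs. A piece of level $d<D$ is partitioned into its {\em children} of level $d+1$. Their number is at most
\begin{equation}\label{eq:fan}
2^\Delta\le2n^{1/(2\lambda)}.
\end{equation}

A {\em linear forest} is a union of vertex-disjoint directed paths, each with at least one arc. A {\em state} of a piece $P$ is a linear forest $x\subseteq P$, possibly empty, whose paths start and end in $\partial P$. Cutting these paths at all vertices of $\partial P$ gives the {\em segments} of $x$. The {\em pattern} of $x$ has an arc $(u,v)$ for each segment from $u$ to $v$. It is a linear forest on $\partial P$, so $x$ has fewer than $b$ segments. The nonempty states of $E$ are the feasible paths.

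\begin{lemma}\label{lem:glue}
Let a piece $P$ be partitioned into pieces $P_1,\dots,P_r$. If $x$ is a state of $P$, then each $x\cap P_i$ is a state of $P_i$.

Conversely, let $x_i$ be a state of $P_i$ for each $i$, and call the union of their patterns, with multiplicities, the {\em skeleton}. Then $\bigcup_ix_i$ is a linear forest if and only if the skeleton is one, and their paths have the same ends. If $\bigcup_ix_i$ is a state of $P$, its pattern arises from the skeleton by suppressing the vertices outside $\partial P$.
\end{lemma}

\proof
An end of a path of $x\cap P_i$ is an end of a path of $x$ or is incident with an arc outside $P_i$. In both cases it lies in $\partial P_i$.

For the converse, an inner vertex of a segment of $x_i$ is incident only with arcs of $P_i$ and does not lie in $\partial P$. Hence $\bigcup_ix_i$ arises from the skeleton by subdividing arcs with distinct new vertices outside $\partial P$.
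\qed

\medskip
In particular, the parts $x\cap P_i$ of a state can be replaced independently by states with the same patterns. The result is a state of $P$ with unchanged pattern.

\subsection{Rounding of the costs}

Let $q=\lceil D\lambda\rceil=O(\lambda^2)$. For a pattern $\pi$ of some state of $P$, let $\lo_X(P,\pi)$ and $\hi_X(P,\pi)$ be the least and the greatest value of $c_X$ on states with this pattern. The corresponding {\em grid} consists of the numbers
\[
\lo_X(P,\pi)+\frac iq\big(\hi_X(P,\pi)-\lo_X(P,\pi)\big),\qquad i=0,\dots,q.
\]
If patterns $\pi_i$ of the children combine to $\pi$, then Lemma~\ref{lem:glue} gives
\begin{equation}\label{eq:range}
\lo_X(P,\pi)\le\sum_i\lo_X(P_i,\pi_i)\le\sum_i\hi_X(P_i,\pi_i)\le\hi_X(P,\pi).
\end{equation}
Each of the outer inequalities is tight for some combination. So all grids can be computed from level $D$ upwards by enumerating the tuples of patterns of the children.

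We define the {\em rounded cost} $\tilde c_X(P,x)$ of a state $x$. On level $D$ it equals $c_X(x)$, which is the only grid point. On the other levels it is $\sum_i\tilde c_X(P_i,x\cap P_i)$, rounded down to the grid of the pattern of $x$. This is possible by (\ref{eq:range}).

The {\em signature} of $x$ consists of its pattern and the indices $i_A,i_B$ of its two rounded costs. For a grid with a single point we use index $0$. The signature of $x$ can be computed from the signatures of the states $x\cap P_i$.

\begin{lemma}\label{lem:round}
Every feasible path $Q$ satisfies
\[
c_X(Q)-R_X/\lambda\ \le\ \tilde c_X(E,Q)\ \le\ c_X(Q).
\]
Hence a subgame perfect equilibrium for the rounded costs is a subgame perfect $(1/\lambda)$-equilibrium for the original costs.
\end{lemma}

\proof
The difference $c_X(Q)-\tilde c_X(E,Q)$ is the sum of the nonnegative rounding losses in all pieces of the levels $0,\dots,D-1$. Fix a level, and let $\pi_P$ be the pattern of $Q\cap P$ for each of its pieces $P$. By Lemma~\ref{lem:glue}, both $\sum_P\hi_X(P,\pi_P)$ and $\sum_P\lo_X(P,\pi_P)$ are costs of $X$ on feasible paths. So the losses on this level add up to at most $R_X/q$. The total loss is at most $DR_X/q\le R_X/\lambda$.

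Now consider any history. Let $Q$ result from the equilibrium for the rounded costs, and $Q'$ from a deviation of $X$. Then
\[
c_X(Q)-R_X/\lambda\le\tilde c_X(E,Q)\le\tilde c_X(E,Q')\le c_X(Q'),
\]
as required.
\qed

\subsection{Solving the rounded game}
\label{sec:types}

Let $\Omega=\{0,\dots,q\}^2\cup\{\top\}$ be the set of {\em outcomes}. A pair $(i_A,i_B)$ stands for the rounded costs of a feasible path, and $\top$ stands for infeasibility. Each player orders the pairs lexicographically, own index first, and regards $\top$ as worst. These orders are strict. So backward induction assigns a unique {\em value} in $\Omega$ to each position of a finite game with outcomes in $\Omega$.

We fix a set of {\em allowed} arcs, which will later be used to prescribe a history. Pieces, states and signatures do not depend on this set.

\medskip
{\bf Types.}
The signature of a state describes the past. We also have to record how the players will behave when they return to the piece. Put $\mathcal T_b(P)=\emptyset$. For $j=b-1,\dots,0$, a {\em valuation} of order $j$ is a map $f:\mathcal T_{j+1}(P)\to\Omega$. The set $\mathcal T_j(P)$ consists of all {\em types} $\tau$ made up of
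\begin{itemize}
\item a pattern of some state of $P$ with $j$ segments, and two indices in $\{0,\dots,q\}$;
\item a table with an entry $\tau[v,f]\in\Omega$ for each $v\in\partial P$ and each valuation $f$ of order $j$.
\end{itemize}

We define the type $\tau_P(x)\in\mathcal T_j(P)$ of a state $x$ with $j$ segments by downward induction on $j$. Its first part is the signature of $x$. The entry $\tau_P(x)[v,f]$ is the value of the following {\em local game}.
\begin{quote}
Starting in $v$, the owner of the current vertex selects an allowed arc of $P$ leaving it. The outcome is $\top$ if there is no such arc, or as soon as $x$ and the selected arcs, counted with multiplicities, do not form a linear forest. Otherwise the game ends when a selected arc first arrives in $\partial P$. The selected arcs then extend $x$ to a state $x'$ with $j+1$ segments, and the outcome is $f(\tau_P(x'))$.
\end{quote}

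\begin{lemma}\label{lem:count}
For large $n$, each piece has at most $n$ types and at most $n$ valuations.
\end{lemma}

\proof
Let $g=(b+1)^b(q+1)^2$. This number bounds $b$, $|\Omega|$ and the number of possible first parts of a type. If $z\ge g$ and $|\mathcal T_{j+1}(P)|\le z$, there are at most $z^z$ valuations of order $j$. Hence
\[
|\mathcal T_j(P)|\le z\cdot z^{z\cdot z^z}\le2^{2^{z^2}}\le\exp^{(3)}(z).
\]
Thus each $\mathcal T_j(P)$ has at most $z^*=\exp^{(3b)}(g)$ elements. The total numbers of types and of valuations are both at most $b\,(z^*)^{z^*}\le\exp^{(3b+2)}(g)$. For large $n$ we have $g=O(\lambda^4)\le2^\lambda=\log^{(3b+2)}n$, which proves the lemma.
\qed

\medskip
{\bf Combining the children.}
Let $P_1,\dots,P_r$ be the children of $P$, and let $Z=\bigcup_i\partial P_i$. Note that $\partial P\subseteq Z$. A {\em configuration} is a tuple $\theta=(\theta_1,\dots,\theta_r)$ in which $\theta_i$ is a type of $P_i$. It is {\em admissible} if the skeleton of its patterns is a linear forest. It is {\em closed} if, in addition, all paths of the skeleton start and end in $\partial P$.

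We define an outcome $\val(\theta,z,f)$ for each admissible $\theta$, each $z\in Z$ and each valuation $f$ of $P$. At the same time we define a type $\typ(\theta)$ of $P$ for each closed $\theta$. Put
\begin{equation}\label{eq:rec}
\val(\theta,z,f)=\min\{\,\theta_i[z,f_i] : z\in\partial P_i\,\},
\end{equation}
where the minimum refers to the order of the owner of $z$.

The valuation $f_i$ is given as follows. Let $\tau$ be a type of $P_i$ whose pattern has one arc more than that of $\theta_i$. Let $\theta'$ arise from $\theta$ by replacing $\theta_i$ with $\tau$.
\begin{enumerate}
\item If the pattern of $\tau$ has an arc $(z,z')$ with $z'\notin\partial P$ and $\theta'$ is admissible, then $f_i(\tau)=\val(\theta',z',f)$.
\item If the pattern of $\tau$ has an arc $(z,z')$ with $z'\in\partial P$, $\theta'$ is closed and $\typ(\theta')$ lies in the domain of $f$, then $f_i(\tau)=f(\typ(\theta'))$.
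\item In all other cases $f_i(\tau)=\top$.
\end{enumerate}

The first part of $\typ(\theta)$ is computed from the first parts of the $\theta_i$ by combining the patterns, adding the grid points and rounding down. Its table is $\typ(\theta)[v,f]=\val(\theta,v,f)$. The skeleton of $\theta'$ has one arc more than that of $\theta$, so the recursion is well defined.

\begin{lemma}\label{lem:comp}
Every state $x$ of $P$ satisfies
\[
\tau_P(x)=\typ\big(\tau_{P_1}(x\cap P_1),\dots,\tau_{P_r}(x\cap P_r)\big).
\]
\end{lemma}

\proof
The signatures agree by construction. For the tables, consider a local game of $P$ with any initial state and a valuation $f$. Suppose that it is not yet over and that the current vertex is $z\in Z$. Let $y$ consist of the initial state and the arcs selected so far. Then $y$ is a linear forest whose paths start and end in $Z$, so each $y\cap P_i$ is a state of $P_i$. Let $\theta(y)$ be the tuple of their types.

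We show that this position has value $\val(\theta(y),z,f)$. For initial positions this is the statement of the lemma. We use downward induction on the number of arcs in the skeleton of $\theta(y)$.

Selecting an arc in $z$ amounts to selecting a child $P_i$ with $z\in\partial P_i$ and then an arc of $P_i$. A child without a suitable arc only contributes the worst outcome $\top$. Once $P_i$ is selected, all available arcs belong to $P_i$ until the walk arrives at a vertex $z'\in\partial P_i$. So the players play the local game of $P_i$ with state $y\cap P_i$ and initial vertex $z$.

There is one difference: a conflict with an arc of $y\setminus P_i$ is not noticed in the game of $P_i$. After such a conflict, however, every completed segment makes the configuration inadmissible by Lemma~\ref{lem:glue}. All continuations then have outcome $\top$ under $f_i$, in agreement with the game of $P$.

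Now suppose that a segment from $z$ to $z'$ is completed without conflict and extends $y$ to $y'$. For $\tau=\tau_{P_i}(y'\cap P_i)$ we have $\theta'=\theta(y')$, which is admissible.

If $z'\notin\partial P$, the game of $P$ continues. By induction its value is $\val(\theta',z',f)=f_i(\tau)$. If $z'\in\partial P$, then $y'$ is a state of $P$, the configuration $\theta'$ is closed, and the game ends with outcome $f(\tau_P(y'))$. By induction this is $f(\typ(\theta'))=f_i(\tau)$.

Hence selecting $P_i$ has value $\tau_{P_i}(y\cap P_i)[z,f_i]$. The owner of $z$ takes the best of these values, which is (\ref{eq:rec}).
\qed

\medskip
{\bf The equilibrium.}
For a piece with a single arc, $\tau_P(\emptyset)$ is computed directly from the definition. Lemma~\ref{lem:comp} then yields $\tau_P(\emptyset)$ for all pieces, level by level.

Let $f^*$ map each type in $\mathcal T_1(E)$ to its two indices. The local game defining $\tau_E(\emptyset)[s,f^*]$ is the rounded game on the allowed arcs, except that the players may also violate (R1) or (R2), with outcome $\top$. Both players regard $\top$ as worst. So a position has value $\top$ exactly if it cannot be completed to a feasible path, and the additional moves change no value.

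To evaluate a history, forbid every arc outside the history which leaves one of its vertices other than the last. The players must then follow the history, and $\tau_E(\emptyset)[s,f^*]$ is its value in the rounded game.

Our strategies select after each history the permitted move with the best value for the decider. Ties are broken by a fixed numbering of the arcs. This is backward induction for the costs $\tilde c_X(E,\cdot)$, which are the same for all histories. By Lemma~\ref{lem:round} the strategies form a subgame perfect $(1/\lambda)$-equilibrium.

\subsection{Running time}

By Lemma~\ref{lem:count}, a type has polynomial size and a piece with $r$ children has at most $n^r$ configurations. Each entry of (\ref{eq:rec}) requires polynomially many other entries. The grids are obtained by enumerating at most $n^r$ tuples of patterns, and all grid points are multiples of $1/q$. There are polynomially many pieces, and a complete path requires the evaluation of polynomially many histories.

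For large $n$ we have $\log n\le n^{1/(2\lambda)}$. So (\ref{eq:fan}) gives
\[
r\log n\le2n^{1/(2\lambda)}\log n\le2n^{1/\lambda},
\]
and $n^{O(r)}=2^{O(n^{1/\lambda})}$. We have proved the following.

\begin{theorem}\label{th:upper}
Fix $k$ and $\eps>0$. On directed and undirected graphs of treewidth at most $k$, an $\eps$-\opath\ can be computed in time
\[
2^{O\left(n^{1/\log^{(18k+27)}n}\right)}
\]
times a polynomial in the input length. The move of the underlying subgame perfect $\eps$-equilibrium after any given history can be computed in the same time. Both statements remain true for $\eps=1/\log^{(18k+27)}n$.
\end{theorem}

\begin{coro}
Fix $k\ge10$ and $0<\eps<1/4$, and assume ETH. Then computing an $\eps$-\opath\ on directed graphs of treewidth at most $k$ is neither possible in quasi-polynomial time nor {\sf NP}-hard under polynomial time Turing reductions.
\end{coro}

\proof
The first part follows from Theorem~\ref{th:lower}. A polynomial time reduction from {\sc 3-Sat} only creates graphs with $\sigma^{O(1)}$ vertices. With Theorem~\ref{th:upper} it would decide {\sc 3-Sat} in time $2^{\sigma^{o(1)}}$.
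\qed

\subsection{Observations and open questions}

The number of logarithms also governs the accuracy which can be reached in time $2^{n^{o(1)}}$. On directed graphs of fixed treewidth $k\ge10$, the error $1/\log^{(18k+27)}n$ is attainable by Theorem~\ref{th:upper}, while the error $1/\log^{(\lfloor k/2\rfloor-5)}n$ is {\sf PSPACE}-hard by Theorem~\ref{th:pspace}. We do not know the exact number of logarithms in either setting.

Three further cases remain open. Our lower bound uses the directions of the arcs to keep the total costs of all feasible paths within a constant factor, so it does not apply to undirected graphs. The substitution preserves treewidth but need not preserve pathwidth, so a polynomial time approximation scheme for bounded pathwidth is not excluded. Finally, the lower bound holds for multiplicative errors, but our algorithm only controls additive ones.

\end{document}
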